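\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\MP}{\mathrm{MP}_{<0}}
\newcommand{\Bd}{\mathrm{Bounded}}
\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\Sig}{\mathbf{\Sigma}^0_2}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Memory for two-sided quasi-additive costs and a rigidity result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory the protagonist needs in mean-payoff and energy games where the cost of a step may depend on the entire past. We consider costs $\varphi$ on words over a finite alphabet which are additive up to a bounded error and unbounded both above and below. Game graphs may have unlabelled edges.

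For the strict mean-payoff objective, over finite and arbitrary graphs alike, the memory is the least number of states of a deterministic weighted automaton computing $\varphi$ up to a bounded error. For the energy objective, over finite or finitely branching graphs, it is the least width of a periodic ordered action computing $\varphi$. Hence, up to a bounded error, the first objective is positional exactly when $\varphi$ is a sum of letter weights, and the second exactly when $\varphi$ measures the winding of monotone maps of a circle.

We then consider prefix-independent objectives of either kind given by deterministic automata with integer weights. Their positionality is decidable in polynomial time. If the automaton is strongly connected and has cycles of both signs, their exact memory is computable in polynomial time.
\end{abstract}

\section{Introduction}

\subsection{Context}

\paragraph*{Games.}
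Two players, Eve and Adam, build an infinite path in a directed graph, the \emph{arena}. Each edge carries a letter from a finite alphabet $C$ or is unlabelled. Eve wants the resulting word to lie in an \emph{objective} $W\subseteq C^\omega$. The \emph{memory} of $W$ over a class of arenas is the least $k$ such that, whenever Eve wins on an arena of the class, she can do so with $k$ memory states. It is $\infty$ if there is no such $k$. Objectives of memory $1$ are called \emph{positional}.

\paragraph*{Mean-payoff and energy.}
A \emph{cost} is a map $\varphi\colon C^*\to\R$. Writing $w_{<n}$ for the prefix of length $n$ of $w$, it defines a strict mean-payoff objective and an energy objective,
\[
\MP(\varphi)=\Big\{w \;\Big|\; \limsup_n \frac{\varphi(w_{<n})}{n}<0\Big\},
\qquad
\Bd(\varphi)=\Big\{w \;\Big|\; \sup_n \varphi(w_{<n})<\infty\Big\}.
\]
Classically, $\varphi$ adds up integer weights attached to the letters. Positionality over finite arenas then goes back to Ehrenfeucht and Mycielski~\cite{EM79}. Over arbitrary arenas it was proved for energy by Ohlmann~\cite{Ohl23}, and for strict mean-payoff by Ohlmann and Skrzypczak~\cite{OS26}.

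\paragraph*{Costs that depend on the past.}
In quantitative synthesis, weights are usually produced by an automaton reading the play~\cite{BCHJ09,CDH10}. One solves the game by taking the product with this automaton, which then serves as the memory. This raises two questions. When can Eve do better than the product? Can a bounded memory suffice for a cost which no finite automaton computes?

We study them for \emph{quasi-additive} costs, those for which
\[
|\varphi(uv)-\varphi(u)-\varphi(v)|\le D
\]
for some constant $D$ and all words $u,v$. In group theory such maps are called quasimorphisms. Examples include weights that depend on a sliding window, weights that depend on the whole past with exponentially fading influence, and the logarithm of the norm of a product of positive matrices. For a quasi-additive cost, both objectives are prefix-independent and belong to $\Sig$. We call a cost \emph{two-sided} if it is unbounded above and below.

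\paragraph*{Exact memory.}
Formulas for the memory are known for Muller objectives~\cite{DJW97} and for topologically closed objectives, where over finitely branching arenas it is the width of the order of residuals~\cite{CFH14}. For $\omega$-regular objectives, Casares and Ohlmann showed that positionality is decidable in polynomial time~\cite{CO24} and that bounding the memory is in NP~\cite{CO25b}. In another direction, Bouyer, Randour and Vandenhove~\cite{BRV23} recover an automaton from a memory bound: an objective is $\omega$-regular if both players can use a fixed finite memory, updated by the letters alone, on all infinite arenas.

\paragraph*{Recent developments.}
Ohlmann and Skrzypczak~\cite{OS26} characterised the positional prefix-independent $\Sig$ objectives with a strongly neutral letter by means of infinite monotone co-B\"uchi automata, and proposed finite memory as a next step. Casares and Ohlmann~\cite{CO25b} gave such a characterisation for memory $k$ and Boolean combinations of $\Sig$ sets. These results concern arbitrary arenas, and they turn a memory bound into the existence of a suitably ordered infinite automaton. For a given quantitative objective, they leave open whether that automaton exists.

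\subsection{Contributions}

Two costs are \emph{equivalent} if their difference is bounded. Equivalent costs define the same objectives.

\paragraph*{Mean-payoff objectives.}
For the strict threshold, the product with a smallest automaton cannot be improved. This holds even though the memory may be tailored to each arena and may observe its edges.

\begin{theorem}\label{thm:mp}
Let $\varphi$ be a two-sided quasi-additive cost. The following elements of $\{1,2,\dots,\infty\}$ are equal:
\begin{enumerate}
\item the memory of $\MP(\varphi)$ over finite arenas;
\item the memory of $\MP(\varphi)$ over arbitrary arenas;
\item the least number of states of a deterministic finite automaton with real weights whose cost is equivalent to $\varphi$.
\end{enumerate}
\end{theorem}

Thus a memory bound for one player, on finite arenas only, already forces such a cost to be finite-state up to equivalence.

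\paragraph*{Energy objectives.}
Here Eve can do much better than the product. A \emph{periodic action} is a partially ordered set on which the letters act monotonically and commute with a translation; Section~\ref{sec:prelim} has the definition.

\begin{theorem}\label{thm:energy}
Let $\varphi$ be a two-sided quasi-additive cost. The following elements of $\{1,2,\dots,\infty\}$ are equal:
\begin{enumerate}
\item the memory of $\Bd(\varphi)$ over finite arenas;
\item the memory of $\Bd(\varphi)$ over finitely branching arenas;
\item the least width of a periodic action computing $\varphi$.
\end{enumerate}
\end{theorem}

\paragraph*{A rigidity result.}
Let $\lambda>0$, and for each letter $c$ let $g_c\colon\R\to\R$ be non-decreasing with $g_c(x+\lambda)=g_c(x)+\lambda$. These are lifts of monotone degree-one maps of the circle $\R/\lambda\Z$. We call
\[
c_1\cdots c_n\mapsto g_{c_n}\circ\dots\circ g_{c_1}(0)
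\]
a \emph{winding cost}. It is quasi-additive, and its growth along periodic words is given by Poincar\'e's rotation number.

\begin{corollary}\label{cor:pos}
Let $\varphi$ be a two-sided quasi-additive cost.
\begin{enumerate}
\item $\MP(\varphi)$ is positional over finite (equivalently, arbitrary) arenas if and only if $\varphi$ is equivalent to a sum of letter weights.
\item $\Bd(\varphi)$ is positional over finite (equivalently, finitely branching) arenas if and only if $\varphi$ is equivalent to a winding cost.
\end{enumerate}
Both statements remain true if unlabelled edges are forbidden.
\end{corollary}

\paragraph*{Weighted automata.}
For costs given by automata the results become effective, and quasi-additivity can be replaced by prefix-independence.

\begin{theorem}\label{thm:aut}
Let $\varphi$ be given by a deterministic finite automaton with integer weights written in binary. Let $W$ be $\MP(\varphi)$ or $\Bd(\varphi)$, and assume that $W$ is prefix-independent.
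\begin{enumerate}
\item If the automaton is strongly connected and has cycles of both signs, then $W$ has the same memory over finite and over arbitrary arenas, and this number is computable in polynomial time.
\item In all cases, $W$ is positional over finite arenas if and only if it is positional over arbitrary arenas, and this is decidable in polynomial time.
\end{enumerate}
\end{theorem}

\paragraph*{Techniques.}
The main step is to show that every two-sided quasi-additive cost has a canonical set of states on which suitable words act as approximate resets (Lemma~\ref{lem:reset}). We then turn these approximate resets into finite arenas.

Several ingredients come from earlier work. Replacing a quasimorphism by a harmonic function is a tool from bounded cohomology~\cite{BM02,BH11}. Martingales and recurrence are used in~\cite{DKNP13} to study groups acting on the line, and the link between bounded cohomology and circle actions is due to Ghys~\cite{Ghy87}. Lemma~\ref{lem:upper-energy} adapts the universal graph method of~\cite{Ohl23,CO25a,OS26}, and a single round of the arena in Lemma~\ref{lem:antichain} follows the lower bound of~\cite{CFH14}.

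\paragraph*{Structure of the paper.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} proves Theorems~\ref{thm:mp} and~\ref{thm:energy} and Corollary~\ref{cor:pos}. Section~\ref{sec:aut} proves Theorem~\ref{thm:aut} and gives examples.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Graphs.}
The alphabet $C$ is finite and $\eps$ is the empty word. A \emph{graph} has edges $v\re c v'$ with $c\in C\cup\{\eps\}$. Every vertex has an outgoing edge, and there is no infinite path of $\eps$-edges, so infinite paths have labels in $C^\omega$. A graph \emph{satisfies} $W$ if all these labels are in $W$. An edge labelled by a non-empty word stands for a path through fresh vertices. A \emph{morphism} is a map on vertices preserving labelled edges.

\paragraph*{Games.}
All objectives below are \emph{prefix-independent}: $cw\in W$ if and only if $w\in W$. An \emph{arena} is a graph whose vertices are shared between Eve and Adam. It is \emph{finitely branching} if Eve's vertices have finitely many outgoing edges. A \emph{strategy} is a graph $S$, whose vertices we call nodes, with a surjective morphism onto the arena, such that every edge leaving a vertex $v$ of Adam lifts to an edge from every node above $v$. It is \emph{winning} if $S$ satisfies $W$; as in~\cite{OS26}, Eve thus has to win from every vertex. It has \emph{memory at most $k$} if there are at most $k$ nodes above each vertex.

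\paragraph*{Automata.}
A \emph{weighted automaton} is a finite complete deterministic automaton, with all states reachable and a real weight on each transition. We write $\varphi_q(u)$ for the total weight of the run on $u$ from state $q$. The cost of the automaton is $\varphi_{q_0}$, where $q_0$ is the initial state. Cycles need not be simple. A \emph{change of potential} adds $b(q')-b(q)$ to the weight of each transition from $q$ to $q'$, for some map $b$. It replaces each $\varphi_q$ by an equivalent cost.

\paragraph*{Periodic actions.}
A \emph{periodic action} with period $\lambda>0$ consists of
\begin{itemize}
\item a non-empty partially ordered set $P$ and a non-decreasing map $x\mapsto x\cdot c$ on $P$ for each letter $c$, extended to words;
\item an order automorphism of $P$ commuting with these maps, written $x\mapsto x+\lambda$;
\item a non-decreasing \emph{height} $h\colon P\to\R$ with $h(x+\lambda)=h(x)+\lambda$.
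\end{itemize}
It \emph{computes} $\varphi$ if $u\mapsto h(x\cdot u)$ is equivalent to $\varphi$ for every $x$. Its \emph{width} is the supremum of the sizes of the finite antichains of $P$. By Dilworth's theorem, an order of finite width $k$ can be partitioned into $k$ chains.

\paragraph*{Results from the literature.}
We use the following theorem about arenas whose edges all carry letters. A letter is \emph{strongly neutral} for an objective if inserting or deleting it never affects membership as long as infinitely many other letters remain, and words with finitely many other letters are winning.

\begin{theorem}[\cite{Ohl23,OS26}]\label{thm:os}
Energy objectives with integer letter weights are positional over arbitrary arenas. A countable union of prefix-independent $\Sig$ objectives, each having a strongly neutral letter and positional over arbitrary arenas, is positional over arbitrary arenas.
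\end{theorem}

We also use standard facts on martingales~\cite[Chapter~4]{Dur19}. In particular, a martingale with bounded increments almost surely either converges to a finite limit or oscillates between $-\infty$ and $+\infty$. In both cases it has a bounded subsequence.

\section{Memory for two-sided quasi-additive costs}\label{sec:main}

In this section $\varphi$ is two-sided and quasi-additive with constant $D$.

\subsection{A canonical action}

Given a probability distribution $\mu$ on a finite set of non-empty words, let $X_n$ be the concatenation of the first $n$ words of an independent sequence with law $\mu$. A map $f\colon C^*\to\R$ is \emph{harmonic} if $f(u)=\sum_v\mu(v)f(uv)$ for all $u$. In that case $f(X_n)$ is a martingale.

\begin{lemma}\label{lem:harmonic}
There are a distribution $\mu$ whose support contains $C$ and a harmonic map $H$ with $|H-\varphi|\le 2D$.
\end{lemma}

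\begin{proof}
Pick non-empty words $p,q$ with $\varphi(p)>D$ and $\varphi(q)<-D$, and let $\mu$ range over the distributions on $C\cup\{p,q\}$. The numbers $e_n=\E\,\varphi(X_n)$ satisfy $|e_{n+m}-e_n-e_m|\le D$. By Fekete's lemma, $e_n/n$ has a limit $\ell(\mu)$, and $|e_n-n\ell(\mu)|\le D$. The convergence is uniform in $\mu$, so $\ell$ is continuous. It is positive near the point mass at $p$ and negative near the point mass at $q$. Hence $\ell(\mu)=0$ for some $\mu$ of full support, and then $|e_n|\le D$ for all $n$.

Put $H_N(u)=\frac1N\sum_{n<N}\E\,\varphi(uX_n)$. Then $|H_N-\varphi|\le 2D$, and
\[
\sum_v\mu(v)H_N(uv)-H_N(u)=\frac{\E\,\varphi(uX_N)-\varphi(u)}{N}\longrightarrow 0 .
\]
Take for $H$ the pointwise limit of a subsequence of $(H_N)$.
\end{proof}

Fix this $\mu$ and put $B=5D$. Let $V$ be the set of harmonic maps $f$ such that
\begin{equation}\label{eq:V}
|f(uy)-f(u)-\varphi(y)|\le B\qquad\text{for all }u,y\in C^*.
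\end{equation}
It contains $H$. We give $V$ the pointwise order and the topology of pointwise convergence, which is metrisable. Words act on $V$ by $(f\cdot u)(y)=f(uy)$. This action is continuous and non-decreasing, and it commutes with adding real constants.

The \emph{height} of $f$ is $f(\eps)$. By~\eqref{eq:V}, closed subsets of $V$ of bounded height are compact. Every word $y$ equals $X_{|y|}$ with positive probability, so harmonicity gives
\begin{equation}\label{eq:strict}
f\le g\text{ and }f\neq g\quad\Longrightarrow\quad f(\eps)<g(\eps).
\end{equation}

A word of cost at least $B+1$ raises every height by at least $1$ and at most a constant, and a word of cost at most $-B-1$ lowers it likewise. So there is $R$ such that every orbit meets the compact set $\{f\mid |f(\eps)|\le R\}$. By Zorn's lemma, $V$ therefore has a minimal non-empty closed subset $\M$ invariant under the action. By minimality, $f\cdot C^+$ is dense in $\M$ for each $f\in\M$.

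Each translate $\M+\gamma$ is minimal too, so it either equals $\M$ or is disjoint from it. Thus, for any $f\in\M$,
\[
\Gamma=\{\gamma\in\R\mid \M+\gamma=\M\}=\{\gamma\in\R\mid f+\gamma\in\M\}
\]
is a closed subgroup of $\R$. We call the sets $f+\Gamma$, for $f\in\M$, the \emph{classes} of $\M$.

The next lemma provides the approximate resets. They send given states close to a single class, and turn their differences into constants.

\begin{lemma}\label{lem:reset}
There are random variables $L(f)$, for $f\in\M$, almost surely in $\Gamma$, with $L(f+\gamma)=L(f)+\gamma$ for $\gamma\in\Gamma$ and the following properties.
\begin{enumerate}
\item[(a)] $\E[L(f)-L(g)]=f(\eps)-g(\eps)$. Moreover, $f\le g$ if and only if $L(f)\le L(g)$ almost surely.
\item[(b)] Let $F\subseteq\M$ be countable. Almost surely, for every $a\in\M$ there are non-empty words $u_1,u_2,\dots$ such that $f\cdot u_n\to a+L(f)$ for all $f\in F$.
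\end{enumerate}
\end{lemma}

\begin{proof}
Fix $f_0\in\M$. For $f\in\M$, the map $\Delta=f-f_0$ is harmonic, and it is bounded by~\eqref{eq:V}. Let $L(f)$ be the limit of the bounded martingale $\Delta(X_n)$. Given that the first $|y|$ words drawn are the letters of $y$, the conditional expectation of $L(f)-L(g)$ is $f(y)-g(y)$. This proves~(a).

The increments of a bounded martingale are square-summable in expectation. Hence for every $y=c_1\cdots c_r$,
\[
\mu(c_1)\cdots\mu(c_r)\sum_n\E\big[(\Delta(X_ny)-\Delta(X_n))^2\big]
\le\sum_n\E\big[(\Delta(X_{n+r})-\Delta(X_n))^2\big]<\infty .
\]
So, almost surely, $f\cdot X_n-f_0\cdot X_n$ converges pointwise to the constant $L(f)$, for all $f\in F$.

The martingale $f_0(X_n)$ has bounded increments, so almost surely it has a bounded subsequence. By compactness, along a further subsequence $f_0\cdot X_n$ converges to some $g\in\M$. Along this subsequence $f\cdot X_n\to g+L(f)$ for all $f\in F$. In particular $g+L(f)\in\M$, so $L(f)\in\Gamma$.

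Finally, given $a\in\M$, choose non-empty words $y_r$ with $g\cdot y_r\to a$. For each $r$ we have $f\cdot X_ny_r\to g\cdot y_r+L(f)$ along the subsequence. A diagonal choice among the words $X_ny_r$ gives~(b).
\end{proof}

As $\M$ has elements of different heights, (a) shows that $\Gamma\ne\{0\}$. Thus either $\Gamma=\R$ or $\Gamma=\lambda\Z$ with $\lambda>0$. Taking any positive element of $\Gamma$ as period, $\M$ is a periodic action, and it computes $\varphi$ by~\eqref{eq:V}.

When $\Gamma$ is discrete and the width is finite, resets can be made to work on whole neighbourhoods. This will let us use the same word infinitely often without accumulating errors.

\begin{lemma}\label{lem:stable}
Assume that $\Gamma$ is discrete and that $\M$ has finite width, and let $F\subseteq\M$ be finite. Almost surely, there are neighbourhoods $O_g$ in $\M$ of the points $g\in F$ with the following property. For every $a\in\M$ there are non-empty words $u_n$ such that, for all $g\in F$ and $y\in C^*$,
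\[
(f\cdot u_n)(y)\to a(y)+L(g)\qquad\text{uniformly in }f\in O_g.
\]
\end{lemma}

\begin{proof}
The closure of a chain is a chain, so $\M$ is a finite union of closed chains. For $g\in F$, consider the compact neighbourhoods
\[
N_r=\{f\in\M\mid |f(y)-g(y)|\le 1/r\text{ whenever }|y|\le r\}.
\]
For large $r$, only those of the chains that contain $g$ meet $N_r$. Let $K$ be one of them. By~\eqref{eq:strict} and compactness, $K\cap N_r$ has a least element $g_r^-$ and a greatest element $g_r^+$. By Lemma~\ref{lem:reset}(a), the variables $L(g_r^+)-L(g_r^-)$ are non-negative, non-increasing in $r$, and have expectation at most $2/r$. They lie in the discrete group $\Gamma$, so almost surely they vanish for large $r$.

Take $O_g=N_r$ with $r$ large enough for all the chains. Each $f\in O_g$ then satisfies $g_r^-\le f\le g_r^+$ for one of finitely many pairs with $L(g_r^-)=L(g)=L(g_r^+)$. Apply Lemma~\ref{lem:reset}(b) to the countable set of all the $g_r^\pm$, over all $g$, $K$ and $r$. The claim follows from $g_r^-\cdot u_n\le f\cdot u_n\le g_r^+\cdot u_n$.
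\end{proof}

\subsection{Upper bounds}

The two lemmas of this subsection do not refer to $\varphi$, and we use them again in Section~\ref{sec:aut}.

\begin{lemma}\label{lem:upper-mp}
Consider a weighted automaton with $k$ states such that $\MP(\varphi_q)=W$ for every state $q$. Then $W$ has memory at most $k$ over arbitrary arenas.
\end{lemma}

\begin{proof}
Take the product of an arena won by Eve with the automaton. Label its edges by transitions, or by $\eps$, now seen as a letter. Let $\rho$ range over the rational weightings which strictly exceed the given weight on every transition and give weight $0$ to $\eps$. A path of the product projects to a word of $W$ if and only if its $\rho$-weights have partial sums bounded above for some $\rho$.

After scaling, each of these conditions is an energy objective with integer weights for which $\eps$ is strongly neutral. Eve wins their union from every vertex of the product, so by Theorem~\ref{thm:os} she wins it positionally. This is a strategy with memory at most $k$ in the original arena.
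\end{proof}

\begin{lemma}\label{lem:upper-energy}
Let $P$ be a periodic action of finite width $k$ such that $\Bd(u\mapsto h(x\cdot u))=W$ for every $x\in P$. Then $W$ has memory at most $k$ over finitely branching arenas. If moreover each set $\{y\ge x\mid h(y)\le0\}$ is finite, the same holds over arbitrary arenas.
\end{lemma}

\begin{proof}
Consider the pairs $(\alpha,x)$, where $\alpha$ is an ordinal and $h(x)\le 0$. Write $(\alpha,x)\re c(\beta,y)$ if $\beta<\alpha$, or if $\beta=\alpha$ and $x\cdot c\le y$. On an infinite path of pairs the ordinal is eventually constant. From then on, starting at some $(\alpha,x)$, every finite label $u$ satisfies $h(x\cdot u)\le0$. So every infinite word labelling such a path is in $W$.

Unfold a winning strategy from each of its nodes, obtaining a forest $T$. We map $T$ to pairs, preserving edges, by transfinite induction. Fix $x_0\in P$, and give the value $h(x_0\cdot u)$ to a node reached from its root by the word $u$. At stage $\alpha$, suppose some nodes are still unmapped. Then for some unmapped node $t$, the values of its unmapped descendants are bounded above: otherwise $T$ would have a branch with unbounded values, and so would not satisfy $W$. Let $u$ lead to $t$, and let $x$ be $x_0\cdot u$ minus a large multiple of the period. Map each unmapped descendant of $t$, including $t$, to $(\alpha,x\cdot y)$, where $y$ labels the path from $t$. Edges leaving these nodes either stay among them or go to nodes mapped earlier, so edges are preserved.

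Say that $(\alpha,x)$ \emph{dominates} $(\beta,y)$ if $\alpha>\beta$, or if $\alpha=\beta$ and $x\le y$. A pair has all the outgoing edges of the pairs it dominates. A partition of $P$ into $k$ chains gives a partition of the pairs into $k$ chains for domination. For a vertex $v$ of the arena, let $Y(v,i)$ be the set of pairs in the $i$th chain that are images of nodes of $T$ above $v$.

The new strategy has a node $(v,i)$ whenever $Y(v,i)\neq\emptyset$. It has an edge $(v,i)\re c(v',j)$ if $v\re c v'$ is an edge of the arena and \emph{every} element of $Y(v,i)$ has a $c$-edge into $Y(v',j)$. Its paths lift to paths of pairs, so their labels are in $W$.

It remains to see that there are enough edges. For an edge $v\re c v'$ and an index $j$, consider the set of elements of $Y(v,i)$ with a $c$-edge into $Y(v',j)$. These sets are upward closed in the chain $Y(v,i)$, so they are nested. If $v$ is Adam's, then for each edge from $v$ the $k$ corresponding sets cover $Y(v,i)$. If $v$ is Eve's, the sets for all edges from $v$ together cover $Y(v,i)$. A finite nested cover has a member equal to the whole set, which gives the required edge. Under the additional assumption, $Y(v,i)$ has an element dominated by all the others, and the same conclusion holds for infinite covers.
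\end{proof}

\subsection{Lower bounds}

In the first arena, Adam leads the play to an element of an antichain and Eve has to name it. As resets are only approximate, we use new words in each of a large number of rounds.

\begin{lemma}\label{lem:antichain}
If $\M$ has an antichain of size $m\ge2$, then $\Bd(\varphi)$ and $\MP(\varphi)$ both have memory at least $m$ over finite arenas. For $m=2$ no unlabelled edge is needed.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_m$ be the antichain. For $l\neq j$, Lemma~\ref{lem:reset} provides an outcome for which (b) holds on the antichain and $L(f_l)>L(f_j)$. For this outcome put $t_{lj}(i)=L(f_i)-L(f_j)$. Then $t_{lj}(j)=0$, and $t_{lj}(l)\ge\delta$ for some $\delta>0$ independent of $l,j$. Consider the \emph{ideal moves}
\[
A_i\colon f_1+\gamma\mapsto f_i+\gamma,
\qquad
A_{lj}\colon f_i+\gamma\mapsto f_1+t_{lj}(i)+\gamma\quad(1\le i\le m),
\]
where $\gamma\in\Gamma$. Each is a pointwise limit of actions of non-empty words. For $A_i$ this follows from minimality, and for $A_{lj}$ from Lemma~\ref{lem:reset}(b) with $a=f_1-L(f_j)$.

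In a \emph{round}, Adam first chooses $i$ and reads a word standing for $A_i$. All his choices lead to the same vertex of Eve. She chooses $j$ by an unlabelled edge. Adam then chooses $l\ne j$ and reads a word standing for $A_{lj}$, which leads to the start of the next round. The \emph{score} of the round is $t_{lj}(i)$. The arena consists of $n$ consecutive rounds, followed by a word $z$ leading back to the first. Choose $z$, and then $n$, so that
\[
\varphi(z)\le-(B+2D+2),\qquad n\delta\ge|\varphi(z)|+B+2D+2 .
\]

We now pick the words. A sequence of choices in the $n$ rounds determines ideal states $g_0=f_1,g_1,\dots,g_{2n}$, where $g_{2n}-f_1$ is the total score, and words $x_1,\dots,x_{2n}$. We pick the words available in position $r$ for $r=2n,2n-1,\dots,1$, in this order. At step $r$ there are finitely many possible suffixes $y=x_{r+1}\cdots x_{2n}$ and finitely many possible states $g_{r-1}$. So we can ensure that always
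\[
|(g_{r-1}\cdot x_r)(y)-g_r(y)|\le \frac1{2n}.
\]
Summing over $r$ gives $|f_1(x_1\cdots x_{2n})-g_{2n}(\eps)|\le1$. By~\eqref{eq:V}, $\varphi(x_1\cdots x_{2n})$ is within $B+1$ of the total score.

If Eve always answers $j=i$, all scores are $0$, and $N$ full laps of the arena cost at most $-N$. Laps have bounded length, so she wins both objectives.

Now take a strategy with memory less than $m$. From any node at the start of a round, two different choices of Adam lead to the same node above Eve's vertex. Follow an edge from that node, say the one choosing $j$. One of Adam's two choices, say $i$, differs from $j$, and he scores at least $\delta$ by playing $i$ and then $l=i$. Doing this in every round, he makes $N$ laps cost at least $N$. Hence the strategy wins neither objective.

If $m=2$, then $l$ is determined by $j$, and Eve can read the word for $A_{lj}$ directly.
\end{proof}

The second arena exploits the strictness of the threshold. Eve can make the cost decrease, but only by passing through each of $m$ classes in turn.

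\begin{lemma}\label{lem:cycle}
Assume that $\Gamma$ is discrete and that $\M$ has finite width and at least $m\ge2$ classes. Then $\MP(\varphi)$ has memory at least $m$ over finite arenas. For $m=2$ no unlabelled edge is needed.
\end{lemma}

\begin{proof}
Rescale so that $\Gamma=\Z$. Choose $a_0,\dots,a_{m-1}$ in distinct classes, with heights in $[0,1)$ and in non-decreasing order of height. Extend the indices to $\Z$ by $a_{i+m}=a_i+1$. By~\eqref{eq:strict}, $a_i\le a_{i'}$ implies $i\le i'$.

Let $l\ne j$ be in $\{0,\dots,m-1\}$, and put $\gamma=\lceil (l-j)/m\rceil$. Since $l>j+(\gamma-1)m$, we have $a_l\not\le a_j+\gamma-1$. So $L(a_l)-L(a_j)\ge\gamma$ with positive probability. Fix such an outcome for which Lemma~\ref{lem:stable} holds with $F=\{a_0,\dots,a_{m-1}\}$, and put
\[
\nu_{lj}(i)=j-1+m\big(L(a_i)-L(a_j)\big)\qquad(i\in\Z).
\]
With congruences taken modulo $m$, we have
\begin{equation}\label{eq:nu}
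\nu_{lj}(i)=i-1\ \text{ if }i\equiv j,\qquad \nu_{lj}(i)\ge i\ \text{ if }i\equiv l .
\end{equation}
For the second statement, note that $\nu_{lj}(i)+1\ge i$ and $\nu_{lj}(i)+1\equiv j\not\equiv i$.

For $0\le i<m$, let $O_i$ be a neighbourhood of $a_i$ of bounded height, contained in those given by Lemma~\ref{lem:stable} for all pairs $(l,j)$. Extend by $O_{i+m}=O_i+1$. Applying that lemma with $a=a_{j-1}-L(a_j)$ gives a non-empty word $u_{lj}$ such that
\[
O_i\cdot u_{lj}\subseteq O_{\nu_{lj}(i)}
\]
for $0\le i<m$, and hence, by translation, for all $i\in\Z$.

The arena has a single vertex for Eve. There she chooses $j$ by an unlabelled edge, after which Adam chooses $l\neq j$ and returns to her vertex by $u_{lj}$. The \emph{index} of a play from her vertex starts at $0$ and is updated by $\nu_{lj}$ in each round. If it equals $i$ after reading $x$, then $a_0\cdot x\in O_i$. So $\varphi(x)-i/m$ is bounded independently of the play.

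By choosing $j$ congruent to the index, Eve lowers the index by one in every round, and wins. Take now a strategy with memory less than $m$, and fix one outgoing edge at each node above her vertex. Some $j^*$ is chosen by none of these edges. By~\eqref{eq:nu}, Adam can ensure that the index decreases only when it is congruent to Eve's choice, and then by one. So it never falls below the largest non-positive integer congruent to $j^*$. The cost stays bounded below, and the strategy is not winning.

If $m=2$, then again $l$ is determined by $j$.
\end{proof}

\subsection{The characterisations}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Call the three quantities $k_1,k_2,k_3$. Clearly $k_1\le k_2$, and $k_2\le k_3$ by Lemma~\ref{lem:upper-energy}. As $\M$ computes $\varphi$, its width is at least $k_3$, and by Lemma~\ref{lem:antichain} it is at most $k_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mp}]
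Call the three quantities $k_1,k_2,k_3$, and let $n\le\infty$ be the number of classes of $\M$. Clearly $k_1\le k_2$. If the cost of an automaton is equivalent to $\varphi$, then by quasi-additivity so is each $\varphi_q$. Hence $k_2\le k_3$ by Lemma~\ref{lem:upper-mp}.

If $n$ is finite, pick an element $f_q$ in each class $q$. For each letter $c$ we have $f_q\cdot c=f_{q'}+\gamma$ for a unique class $q'$ and a unique $\gamma$. Let this be a transition of weight $\gamma$. Then $\varphi_q$ is equivalent to $f_q$, and so to $\varphi$. Thus $k_3\le n$.

It remains to prove $n\le k_1$. If $\M$ has infinite width, then $k_1=\infty$ by Lemma~\ref{lem:antichain}. If $\Gamma=\R$, each class has an element of height $0$; these form an antichain by~\eqref{eq:strict}, and Lemma~\ref{lem:antichain} applies again. In the remaining case we apply Lemma~\ref{lem:cycle}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pos}]
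The first statement is Theorem~\ref{thm:mp} for automata with one state.

For the second, a winding cost is computed by the periodic action on $P=\R$ with $x\cdot c=g_c(x)$ and $h(x)=x$, which has width $1$. Conversely, suppose that $\Bd(\varphi)$ is positional over finite arenas. Then $\M$ is a chain by Lemma~\ref{lem:antichain}. By~\eqref{eq:strict} and compactness, the height is an order isomorphism from $\M$ onto a closed subset of $\R$ invariant under $\Gamma$. For $x\in\R$ let $f_x$ be the greatest element of $\M$ of height at most $x$, and put $g_c(x)=f_x(c)$. These maps are non-decreasing and commute with adding any element of $\Gamma$. Their winding cost agrees with $f_0$ on non-empty words, so it is equivalent to $\varphi$.

Non-positionality was always derived from the case $m=2$ of Lemma~\ref{lem:antichain} or~\ref{lem:cycle}, which needs no unlabelled edge.
\end{proof}

\section{Weighted automata}\label{sec:aut}

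Let the automaton and $W$ be as in Theorem~\ref{thm:aut}. By prefix-independence, every state defines the same objective $W$. We may therefore restrict the automaton to a bottom strongly connected component.

\subsection{Computing the memory}

Assume that there are cycles of both signs. The cost need not be quasi-additive, so we construct $\M$ directly.

Reading uniformly random letters gives an irreducible Markov chain on the states. By solving its Poisson equation, a linear system, we find a rational change of potential after which the average weight of the outgoing transitions is the same at every state. We then merge states $p,q$ with $\varphi_p=\varphi_q$, by partition refinement. Both steps take polynomial time. We call the result the \emph{reduced automaton} and write $Q$ for its set of states. All the differences $\varphi_p-\varphi_q$ are now harmonic for the uniform distribution on $C$.

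\begin{lemma}\label{lem:sync}
Any two states of the reduced automaton are sent to a common state by some word.
\end{lemma}

\begin{proof}
Let $K$ be a bottom strongly connected component of the automaton of pairs $Q\times Q$. It suffices to show that $K$ lies in the diagonal.

A cycle of $K$ with label $u$ has a pair of weights $(x,y)$. Either coordinate determines whether $u^\omega\in W$, so $xy\ge0$. By strong connectivity, any non-negative combination of these pairs is a limit of rescaled pairs of weights of cycles. So $xy\ge0$ holds on the whole convex cone that they generate.

Both projections of $K$ are onto $Q$, and every cycle of the automaton has a power which lifts to a cycle of $K$, in either coordinate. Hence both coordinates take both signs on the cone. A segment from a non-zero point of the positive quadrant to a non-zero point of the negative quadrant can stay in $\{xy\ge0\}$ only by passing through the origin. So the cone is a line $y=\kappa x$ with $\kappa>0$. In each coordinate, the largest mean weight of a cycle of $K$ equals that of the automaton, which is positive. Therefore $\kappa=1$.

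The difference of the two weights thus vanishes on cycles of $K$, so on transitions it has the form $\beta(\text{target})-\beta(\text{source})$. Its average at each pair is zero, so $\beta$ is constant by the maximum principle. Hence $\varphi_p=\varphi_q$, and $p=q$, for all $(p,q)\in K$.
\end{proof}

Let $\Gamma=\lambda\Z$, with $\lambda>0$, be the group generated by the cycle weights of the reduced automaton. Let $\pi(q)$ be the weight of a fixed shortest path from the initial state to $q$. Then $\Gamma$ is also generated by the numbers $\pi(q)+\varphi_q(c)-\pi(q')$, over transitions $q\re c q'$, so $\lambda$ is computable in polynomial time. Put
\[
f_q=\varphi_q+\pi(q),\qquad \M=\{f_q+\gamma\mid q\in Q,\ \gamma\in\Gamma\}.
\]
With the order, action and height of Section~\ref{sec:main}, this is a periodic action with $|Q|$ classes. It satisfies~\eqref{eq:strict}, and each of its elements, as a cost, defines $W$.

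For $p\ne q$ let $d(p,q)$ be the least integer $r$ with $f_p\le f_q+r\lambda$, or $\infty$ if there is none. Put $d(p,p)=1$.

\begin{lemma}\label{lem:assignment}
The width of $\M$ is $\min_\sigma\sum_{p\in Q}d(p,\sigma(p))$, where $\sigma$ ranges over the permutations of $Q$.
\end{lemma}

\begin{proof}
Let $\sigma$ have a finite sum. The map $f_p+\gamma\mapsto f_{\sigma(p)}+\gamma+d(p,\sigma(p))\lambda$ is a bijection of $\M$ sending each element to a strictly larger one, so its orbits are chains. A cycle of $\sigma$ on which $d$ sums to $N$ has $N\ge1$ and contributes $N$ orbits. So the width is at most the sum.

Conversely, partition $\M$ into $k$ chains, where $k$ is the width, and keep only the elements $f_p+r\lambda$ with $|r|\le N$. Let $n_{pq}$ count the pairs $f_p+r\lambda<f_q+r'\lambda$ which are consecutive in what remains of a chain. For such a pair $r'-r\ge d(p,q)$. Summing along the chains gives $\sum n_{pq}\,d(p,q)\le 2Nk$, and $n_{pq}=0$ when $d(p,q)=\infty$. All row and column sums of $(n_{pq})$ lie between $2N+1-k$ and $2N+1$. A limit point of the matrices $(n_{pq}/2N)$ is therefore doubly stochastic, with total $d$-weight at most $k$. By Birkhoff's theorem it is an average of permutation matrices, and one of these has $d$-weight at most $k$.
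\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aut}(1)]
We show that the memory is $|Q|$ for the mean-payoff objective, and the width of $\M$ for the energy objective. The upper bounds over arbitrary arenas are Lemmas~\ref{lem:upper-mp} and~\ref{lem:upper-energy}.

For the lower bounds, we check that Lemma~\ref{lem:reset} holds with exact resets. The weights of the cycles at a given state form a semigroup that generates $\Gamma$ and has elements of both signs, so it is all of $\Gamma$. Thus any element of $\M$ is sent to any element of $\M$ by a non-empty word.

Let $X_n$ consist of $n$ uniformly random letters. By Lemma~\ref{lem:sync}, all states merge after a time of finite expectation. Fix $f_0\in\M$ and let $L(f)\in\Gamma$ be the eventual value of the martingale $(f-f_0)(X_n)$. Its increments are bounded, so optional stopping gives property~(a). Moreover, almost surely, for each $a\in\M$ a single non-empty word $u$ satisfies $f\cdot u=a+L(f)$ for all $f\in\M$.

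The proof of Lemma~\ref{lem:cycle} now applies with $O_i=\{a_i\}$, and gives the lower bound $|Q|$ for mean-payoff. For energy, use the arena of Lemma~\ref{lem:antichain} with exact words, a single round, and no word $z$. The cost $f_1$ then changes in each round by exactly the score. Eve wins by keeping all scores at $0$, whereas against too small a memory Adam scores at least $\delta$ in every round.

Finally, $d$ is obtained by computing longest paths in the automaton of pairs, and the minimum in Lemma~\ref{lem:assignment} is an assignment problem. Both take polynomial time.
\end{proof}

\subsection{Deciding positionality}

\begin{proof}[Proof of Theorem~\ref{thm:aut}(2)]
By the first part, we may assume that the strongly connected automaton does not have cycles of both signs. After a change of potential given by shortest or longest paths, either all weights are non-negative or all are non-positive.

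Suppose that they are non-negative. Then $\MP(\varphi)$ is empty. The objective $\Bd(\varphi)$ asks for finitely many transitions of positive weight, so it is given by a deterministic co-B\"uchi automaton. For objectives given by deterministic parity automata, positionality over finite and over arbitrary arenas coincide and are decidable in polynomial time~\cite{CO24}.

Suppose that they are non-positive. Then $\Bd(\varphi)=C^\omega$, so let $W=\MP(\varphi)$. Put $N=\{u\in C^+\mid u^\omega\notin W\}$ and $C_0=N\cap C$. A cycle has weight zero if and only if its label is in $N$. Consider the condition
\begin{equation}\label{eq:zero}
\text{a cycle has weight zero if and only if its label is in }C_0^+ .
\end{equation}
It can be checked in polynomial time, from the strongly connected components of the transitions of weight zero and of those labelled in $C_0$.

If~\eqref{eq:zero} holds, decomposing runs into simple cycles shows that $W$ consists of the words in which letters outside $C_0$ have positive lower density. This is the mean-payoff objective with weight $0$ on $C_0$ and $-1$ elsewhere. It is positional over arbitrary arenas by Lemma~\ref{lem:upper-mp}.

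Conversely, let $W$ be positional over finite arenas. A vertex of Eve with two loops shows that $N$ is closed under concatenation, so $C_0^+\subseteq N$. By prefix-independence, $N$ is also closed under cyclic shifts. Let $cv\in N$, where $c$ is a letter. If $c^nv^n\in N$, then $v^nc^n\cdot cv\in N$, and so $c^{n+1}v^{n+1}\in N$. Hence some cycle of weight zero contains the factor $c^n$, with $n$ the number of states. All its transitions have weight zero, so some power of $c$ labels a cycle of weight zero, and $c\in C_0$. Thus $N=C_0^+$, and~\eqref{eq:zero} holds.
\end{proof}

\subsection{A few examples}

\paragraph*{Penalised repetitions.}
Over $\{a,b\}$, let $\varphi(u)$ be the number of occurrences of $aa$ in $u$ minus the number of occurrences of $b$. It is equivalent to the winding cost of
\[
g_a(x)=\lceil x\rceil+\tfrac12,\qquad g_b(x)=\lfloor x\rfloor-1,
\]
so $\Bd(\varphi)$ is positional. The objective $\MP(\varphi)$ has memory $2$: the loops $aba$ and $baaab$ both lose, while alternating them wins. If each $aa$ is charged $2$, the energy objective has memory $2$ as well, as the loops $aba$ and $baaabb$ show.

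\paragraph*{Rounding.}
Let three letters act by $x\mapsto x+1$, $x\mapsto x-1$ and $x\mapsto n\lfloor x/n\rfloor$. This defines a winding cost of period $n$, computed by an automaton whose states are the residues modulo $n$. Given $0\le x<x'<n$, some word sends $x$ and $x'$ to the same integer, and another sends them to integers at distance $n$. So no states are merged in the reduced automaton. Over finite and arbitrary arenas, the energy objective is positional, while the strict mean-payoff objective has memory exactly $n$.

\paragraph*{Fading influence.}
Let $a$ cost $1$, and let $b$ cost $2^{-n}-2$ when it follows a run of exactly $n$ letters $a$. This cost is two-sided and quasi-additive. On $(a^nb)^\omega$, its growth per period is $n-2+2^{-n}$. For a finite automaton, all growth rates per period lie in one finitely generated subgroup of $\R$, and these numbers do not. By Theorem~\ref{thm:mp}, no bound on the memory suffices for the strict mean-payoff objective over finite arenas.

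\paragraph*{The role of the hypotheses.}
If $\varphi\ge0$, then $\MP(\varphi)$ is empty, so Theorem~\ref{thm:mp} needs two-sidedness. Theorem~\ref{thm:energy} does not extend to arbitrary arenas. Indeed, with letter weights $1$ and $-\sqrt2$ there are words $u_n$ of cost in $(0,2^{-n})$ whose prefixes have uniformly bounded costs. At a vertex with all these loops, Eve keeps the cost bounded by playing $u_1u_2\cdots$, but she cannot do so positionally.

\section{Conclusion}

For two-sided quasi-additive costs, one ordered action governs the memory of both objectives. Its number of classes is the memory of strict mean-payoff, and its width is the memory of energy over finite and finitely branching arenas. The positional cases are, respectively, sums of letter weights and winding costs. For prefix-independent objectives given by strongly connected integer-weighted automata with cycles of both signs, both numbers can be computed in polynomial time.

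\paragraph*{Open questions.}
We do not know which winding costs have an energy objective that is positional over arbitrary arenas. Our lower bounds beyond memory $2$ use unlabelled edges, and the exact memory without them is not determined here. It would also be interesting to remove prefix-independence from Theorem~\ref{thm:aut}, and to treat costs that are only subadditive, such as logarithms of norms of products of arbitrary invertible matrices.

\end{document}
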